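# Parameter recovery from a single snapshot in dissipative partial differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation-based schemes recover the parameters of a dissipative system from a time series. This article shows that one noise-free snapshot can be enough. For the two-dimensional periodic Navier–Stokes equations with a known, steady, band-limited force, we construct a Borel function of the state that returns the viscosity at almost every time. It does so for every viscosity and every solution whose nonlinear term does not vanish identically. For a nonzero force, it follows that invariant measures for distinct viscosities are mutually singular. On the corresponding attractors, with the viscosity in a given compact range, finitely many generic linear measurements of the snapshot suffice. Almost every snapshot of a nonzero, mean-free solution of a Kuramoto–Sivashinsky-type equation likewise determines all linear coefficients of order at least two. For a general class of systems, including the three-dimensional Navier–Stokes equations and Rayleigh–Bénard convection, we prove recovery under a lower bound on the spectral tail of the snapshot.

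## 1. Introduction

This article asks how much temporal information is needed to identify the parameters of a dissipative system. Martinez, Murri and Whitehead [15] study the recovery of $\Lambda=(\lambda_1,\dots,\lambda_p)$ in

$$\frac{du}{dt}=\sum_{i=1}^p\lambda_iL_iu+F(u)\tag{1.1}$$

from a time series of partial observations, the initial state being unknown. Their relaxation least squares (RLS) algorithm fits (1.1) to the time derivative of the data. They note that the need for nearly continuous observation limits such methods. They also stress that a partial differential equation (PDE) should not be confused with its discretization. We show that this distinction can be turned to advantage: for a PDE, the parameters can be a function of the instantaneous state. This is impossible for a smooth finite-dimensional system (Remark 1).

The main result, Theorem 3.1, concerns the 2D Navier–Stokes equations (NSE) on the torus with a known, time-independent force that has finitely many Fourier modes. We construct one function $\mathcal E$, depending only on the force, such that

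$$\mathcal E(\omega(t))=\nu\quad\text{for almost every }t>0.$$

This holds for every viscosity $\nu$ and every solution whose nonlinear term is not identically zero. The function is given neither the initial state nor the time of observation. No smallness, genericity or excitation hypothesis is imposed, and the condition on the nonlinear term cannot be removed.

For a nonzero force, the theorem implies that statistically steady states with different viscosities live on disjoint Borel sets (Corollary 3.2). On the attractors, with $\nu$ in a known compact range, the snapshot may be replaced by finitely many generic linear measurements (Corollary 3.3).

The proof has two parts. The first is general. We delete the time derivative from the RLS formula and evaluate what remains on one mode, selected by the snapshot. Analyticity in time makes the error small, unless the spectrum decays at a nearly Gaussian rate or faster. The second part treats this remaining case. If such a snapshot were compatible with two viscosities, its continuation to complex space would approximately solve an overdetermined Euler system. We show that this forces the nonlinear term to vanish.

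### 1.1. Connection to relaxation-based schemes

The algorithms in [15] are built on the data assimilation method of Azouani, Olson and Titi [1]. They originate in work of Carlson, Hudson and Larios [5] on the 2D NSE and of Pachev, Whitehead and McQuarrie [18] on the Kuramoto–Sivashinsky equation. These are the two equations for which our results need no assumption on the spectrum.

For the NSE, Martinez [14] proved convergence of viscosity recovery under a non-degeneracy condition, and Biswas and Hudson [2] obtained identifiability from low-mode trajectories on the attractor. Martinez, Strikwerda and Wan [16] recently developed an excitation theory for finite time windows. All of these works use a time series. They also use only low modes, so our results do not contain theirs.

### 1.2. Other approaches to parameter recovery

Parameters can be fitted to an invariant measure [4, 21], which requires many snapshots. The mean energy balance expresses a dissipation coefficient through such a measure; see, for instance, [19]. This shows that the measures for different coefficients are distinct. Mutual singularity says more: one sample distinguishes them.

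For stochastic PDEs, high-mode estimators and singularity of path laws are well known [6, 10]. There the information comes from noise acting on infinitely many modes. Nikov and Tolomeo [17] proved that certain Gaussian measures, transported by the Navier–Stokes and heat flows, are mutually singular at almost every time. Our results concern individual deterministic solutions. To our knowledge, neither recovery from one snapshot of an arbitrary nonlinear solution nor the singularity of the deterministic invariant measures was previously known.

### 1.3. Organization of the paper

Section 2 derives the estimator and analyzes it in a general setting. Section 3 treats the 2D NSE. Section 4 gives applications to other systems, and Section 5 discusses limitations.

## 2. Parameter recovery from one mode

### 2.1. Standing assumptions

Let $H$ be a separable complex Hilbert space with an orthonormal sequence $(e_k)_{k\ge1}$, and write $v_k=\langle v,e_k\rangle$. A *solution* is a real-analytic curve $u$ in $H$, defined on an open interval, such that

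$$\dot u_k=\sum_{i=1}^p\lambda_i\sigma_k^{(i)}u_k+F_k(u),\qquad k\ge1.\tag{2.1}$$

The $F_k$ are known Borel functions. The $\sigma_k^{(i)}$ are known nonzero numbers, the eigenvalues of $L_i$. We assume that

$$|\sigma_k^{(1)}|\to\infty,\qquad \sigma_k^{(i)}/\sigma_k^{(i+1)}\to0\quad(1\le i<p)$$

as $k\to\infty$. Analyticity in time is standard for semilinear parabolic equations with analytic nonlinearity [9, Corollary 3.4.6]; for the NSE see [7, Chapter 12].

> **Problem.** Find a Borel map $\mathcal E$, independent of $\Lambda$ and of the solution, such that $\mathcal E(u(t))=\Lambda$ for almost every $t$.

**Remark 1.** No such map exists for a $C^1$ system (1.1) on $\mathbb R^d$. The local flow consists of diffeomorphisms, so Fubini's theorem would give $\mathcal E=\Lambda$ Lebesgue-almost everywhere on $\mathbb R^d$, for each value of $\Lambda$.

### 2.2. Derivation of the estimator

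Let $p=1$. If the state is known, the RLS update based on the single mode $k$ is

$$\lambda=\frac{\dot u_k-F_k(u)}{\sigma_ku_k}.$$

We wish to discard $\dot u_k$. A bounded analytic function of size $e^{-\ell}$ typically has logarithmic derivative of size at most $\ell$. We therefore select the mode for which $\ell/|\sigma_k|$ is smallest. With $w_k=|\sigma_k|$, put

$$\ell_k(v)=1+\log^+\frac1{|v_k|}\in[1,\infty],\qquad \gamma_N(v)=\min_{w_k\le N}\frac{\ell_k(v)}{w_k}.$$

Let $k_N(v)$ be the least minimizing index, and define

$$\hat\lambda_N(v)=-\frac{F_k(v)}{\sigma_kv_k},\qquad k=k_N(v).\tag{2.2}$$

If there is no nonzero mode with $w_k\le N$, we set $\gamma_N=\infty$ and $\hat\lambda_N=0$.

The difficulty is that the selected mode depends on $t$. It might be selected precisely when its derivative is atypically large. Lemma 2.2 rules this out, with a constant independent of the number of competing modes.

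### 2.3. Convergence analysis

Fix a compact interval $I$ and a bounded open rectangle $\mathcal D\subset\mathbb C$ containing it. For holomorphic $f\not\equiv0$ on $\mathcal D$ with $|f|\le1$, put

$$\mathcal L(f)=\min_I\log(1/|f|).$$

In the next two lemmas, constants depend only on $I$ and $\mathcal D$. We use the classical weak-type inequality [3, Section 5.6]

$$\Big|\Big\{t\in\mathbb R:\Big|\sum_{i=1}^n\frac1{t-\zeta_i}\Big|>s\Big\}\Big|\le\frac{Cn}s,\qquad \zeta_i\in\mathbb C,\quad s>0.\tag{2.3}$$

The first lemma is a standard estimate of Cartan type.

**Lemma 2.1.** *Let $\mathcal L=\mathcal L(f)$. Then:*

*(a) $\int_I\log(1/|f|)\,dt\le C\mathcal L$.*

*(b) On $I$, $f'/f=\sum_{i=1}^n(t-\zeta_i)^{-1}+r$, where $n\le C\mathcal L$ and $|r|+|r'|\le C\mathcal L$.*

*(c) $|\{t\in I:|f'/f|>s\}|\le C\mathcal L/s$ for all $s>0$.*

*Proof.* Let $\varphi$ map $\mathcal D$ conformally onto the unit disc, with $|\varphi|\le\rho<1$ on $I$. Factor $f\circ\varphi^{-1}=e^{-q}\prod_aB_a$, where $B_a$ is the Blaschke factor of the zero $a$ and $\operatorname{Re}q\ge0$.

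On $|z|\le\rho$ we have $\log(1/|B_a|)\ge c(1-|a|)$. Evaluating at the point where $\mathcal L$ is attained, and using Harnack's inequality, gives

$$\sum_a(1-|a|)\le C\mathcal L,\qquad \operatorname{Re}q+|q'|+|q''|\le C\mathcal L\quad\text{on }|z|\le\rho.$$

If $|a|>(1+\rho)/2$, then $\log|B_a|$, $B_a'/B_a$ and $(B_a'/B_a)'$ are $O(1-|a|)$ on this disc. There are at most $C\mathcal L$ other zeros. For each of them, $B_a(\varphi(t))$ equals $t-\varphi^{-1}(a)$ times a function whose logarithm is bounded in $C^2(I)$, uniformly in $a$. This proves (a) and (b).

Part (c) follows from (b) and (2.3) when $s>2\sup_I|r|$. For smaller $s$ it follows from the trivial bound by $|I|$. ∎

**Lemma 2.2.** *Let $f_1,\dots,f_n$ be as above and let $w_1,\dots,w_n>0$. Put $G_i=w_i^{-1}\log(1/|f_i|)$ and $G=\min_iG_i$, and let $i(t)$ be the least minimizing index. Then, for all $s>0$,*

$$\Big|\Big\{t\in I:\Big|\frac{f'_{i(t)}(t)}{f_{i(t)}(t)}\Big|>s\,w_{i(t)}\Big\}\Big|\le\frac Cs\min_IG.$$

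*Proof.* For $M\ge1$ consider the single holomorphic function

$$\Phi_M=\sum_{i=1}^ne^{-i\sqrt M}f_i^{\lceil M/w_i\rceil},\qquad|\Phi_M|\le1.$$

Here $i$ is the summation index; we write $\mathrm i$ for the imaginary unit. Fix $t\in I$ at which no $f_i$ vanishes. The $i$-th term has log-modulus $-MG_i(t)-i\sqrt M+O(1)$. As $M\to\infty$, the ratio of any other term to the term $i(t)$ therefore tends to zero. Hence

$$\frac1M\log\frac1{|\Phi_M(t)|}\to G(t),\qquad \frac{\Phi_M'(t)}{M\Phi_M(t)}\to\frac{f'_{i(t)}(t)}{w_{i(t)}f_{i(t)}(t)}.$$

The first limit gives $\limsup\mathcal L(\Phi_M)/M\le\min_IG$. Now apply Lemma 2.1(c) to $\Phi_M$ at the level $Ms$, and use Fatou's lemma. ∎

**Theorem 2.3.** *Let $u$ be a real-analytic curve in $H$, let $I$ be a compact interval in its domain, and let $0<w_k\to\infty$. Write $\ell_k=\ell_k(u(t))$. There is a constant $C=C(u,I)$ with the following properties.*

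*(i) For all $N$ and all $A>0$, the set of $t\in I$ at which $\gamma_N(u(t))<\infty$ and*

$$|\dot u_k|>A\,\ell_k|u_k|\quad\text{for }k=k_N(u(t))$$

*has measure at most $C/A$. In particular, if $u$ solves (2.1) with $p=1$ and $w_k=|\sigma_k|$, then*

$$\big|\{t\in I:|\hat\lambda_N(u(t))-\lambda|>A\,\gamma_N(u(t))\}\big|\le C/A.\tag{2.4}$$

*(ii) If $u_k\not\equiv0$, then $\int_I\ell_k\,dt\le C\min_I\ell_k$.*

*(iii) For almost every $t\in I$ there is $C(t)$ such that*

$$|\dot u_k|+|\ddot u_k|\le C(t)\,(k\ell_k)^4|u_k|\quad\text{for all }k\text{ with }u_k\not\equiv0.$$

*Proof.* Discard the modes that vanish identically. Extend $u$ holomorphically to a neighborhood of the closure of a rectangle $\mathcal D\supset I$, and set

$$M_k=\max\{1,\sup_{\mathcal D}|u_k|\},\qquad f_k=\frac{u_k}{eM_k}.$$

Since $u(\overline{\mathcal D})$ is compact, $M_k=1$ for all but finitely many $k$. When $M_k=1$ we have $\log(1/|f_k|)=\ell_k$. For all $k$ we have $\ell_k\le\log(1/|f_k|)\le C\ell_k$. Thus (ii) follows from Lemma 2.1(a).

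For (i), the finitely many modes with $M_k>1$ contribute at most $C/A$, by Lemma 2.1(c) and $\ell_k\ge1$. Apply Lemma 2.2, with $s=A\min_IG$, to the remaining modes with $w_k\le N$. If one of them is $k_N(u(t))$, then it is also $i(t)$, and $A\ell_k\ge sw_k$. This proves the first assertion. Inequality (2.4) follows because $\hat\lambda_N-\lambda=-\dot u_k/(\sigma_ku_k)$.

For (iii), apply Lemma 2.1(b) to $f_k$, and remove the times within distance $k^{-2}/n$ of one of its $n$ poles. The removed set has measure at most $2k^{-2}$. Outside it,

$$|f_k'/f_k|+|f_k''/f_k|\le Ck^4\mathcal L(f_k)^4\le C(k\ell_k)^4.$$

By the Borel–Cantelli lemma, almost every $t$ is removed for only finitely many $k$. Excluding the countably many zeros of the $u_k$, we absorb those indices into $C(t)$. ∎

**Remark 2.** Suppose that the modes are Fourier modes and that $\lambda$ is a viscosity. If the snapshot has a coefficient of size at least $e^{-bK}$ at wavenumber $K$, then $\gamma_{K^2}=O(1/K)$. In the sense of (2.4), the time derivative then behaves like a first-order operator. This agrees with the random sweeping heuristic of turbulence theory [20].

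We say that $v\in H$ has a *heavy tail* if

$$\ell_k(v)\le\frac{|\sigma_k^{(1)}|}{\log^3|\sigma_k^{(1)}|}\quad\text{for infinitely many }k.\tag{2.5}$$

**Theorem 2.4.** *Under the standing assumptions there is a Borel map $\mathcal E:H\to\mathbb R^p$ with the following property. For every $\Lambda\in\mathbb R^p$ and every solution $u$, one has $\mathcal E(u(t))=\Lambda$ for almost every $t$ at which $u(t)$ has a heavy tail.*

*Proof.* Take $w_k=|\sigma_k^{(p)}|$. Condition (2.5) persists with $\sigma^{(p)}$ in place of $\sigma^{(1)}$, so it implies $\liminf_jj^2\gamma_{2^j}(v)=0$. Let $j_n(v)$ be the least $j\ge n$ with $j^2\gamma_{2^j}(v)\le1/n$. Let $k(n)$ be the mode selected at $N=2^{j_n(v)}$. Since $\ell_k\ge1$, we have $k(n)\to\infty$.

Apply Theorem 2.3(i) with $N=2^j$ and $A=j^2$, and use the Borel–Cantelli lemma. For almost every $t$ at which $v=u(t)$ has a heavy tail, we get $\dot u_k/(\sigma_k^{(p)}u_k)\to0$ along $k=k(n)$. By (2.1) and the ordering of the eigenvalues,

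$$\lambda_p=-\lim_{n\to\infty}\frac{F_{k(n)}(v)}{\sigma^{(p)}_{k(n)}v_{k(n)}}.$$

The right side is a Borel function of $v$, which we set to zero where no real limit exists. Move the term containing $\lambda_p$ into $F$, and repeat the argument for $\lambda_{p-1},\dots,\lambda_1$. ∎

## 3. The two-dimensional Navier–Stokes equations

### 3.1. The model and the main theorem

Let $L_0^2$ be the space of real, mean-free, square-integrable functions on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. The vorticity equation is

$$\partial_t\omega+J(\psi,\omega)=\nu\Delta\omega+g,\qquad\psi=\Delta^{-1}\omega,\tag{3.1}$$

where $J(a,b)=\partial_1a\,\partial_2b-\partial_2a\,\partial_1b$. Throughout this section, $g\in L_0^2$ is a known, time-independent trigonometric polynomial.

Solutions with data in $L_0^2$ are smooth for $t>0$ and analytic in time with values in $L_0^2$. The global attractor $\mathcal A_\nu$ consists of the states on bounded solutions defined for all $t\in\mathbb R$; see [7].

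**Theorem 3.1.** *There is a Borel function $\mathcal E:L_0^2\to\mathbb R$, depending only on $g$, such that for every $\nu>0$,*

$$\mathcal E(\omega(t))=\nu\quad\text{for almost every }t>0$$

*along every solution of (3.1) with $J(\psi,\omega)\not\equiv0$. If $g\ne0$, the same holds along every solution in $\mathcal A_\nu$.*

The condition on the nonlinear term is needed. If $g=0$ and $J(\psi,\omega)\equiv0$, then $\omega(\nu't/\nu)$ is a solution with viscosity $\nu'$ and the same snapshots.

**Corollary 3.2.** *Let $g\ne0$. Every invariant Borel probability measure of (3.1) with viscosity $\nu$ is carried by $\mathcal E^{-1}(\nu)$. In particular, invariant measures for distinct viscosities are mutually singular.*

**Corollary 3.3.** *Let $g\ne0$ and $0<\nu_0<\nu_1$. There are an integer $n$ and a prevalent, hence dense, set of bounded linear maps $\mathcal O:L_0^2\to\mathbb R^n$ with the following property. For some Borel function $\mathcal E_{\mathcal O}:\mathbb R^n\to\mathbb R$,*

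$$\mathcal E_{\mathcal O}(\mathcal O\omega(t))=\nu\quad\text{for almost every }t,$$

*whenever $\nu\in[\nu_0,\nu_1]$ and $\omega$ is a solution in $\mathcal A_\nu$.*

Theorem 2.4 alone does not prove Theorem 3.1. For example, every trigonometric polynomial in $L_0^2$ is a steady state for a suitable $g$, and it has no tail at all. We shall instead give three tests that the true viscosity passes at almost every time. We then prove that two viscosities cannot both pass them.

### 3.2. Admissible viscosities

We index modes by $k\in\mathbb Z^2\setminus\{0\}$, enumerated by nondecreasing length, and take $\sigma_k=-|k|^2$. We write $\hat\nu_N$ for the estimator (2.2).

Fix a smooth $\omega\in L_0^2\setminus\{0\}$. Let $S=\{k:\hat\omega_k\ne0\}$ be its spectrum, so that $S=-S$. Write $\ell_k=\ell_k(\omega)$, and note that

$$e^{-\ell_k}\le|\hat\omega_k|\le Ce^{-\ell_k}.$$

Let $V$ be the largest linear subspace contained in the convex hull $\operatorname{conv}S$. Since this hull is convex and symmetric, $S$ lies within a bounded distance of $V$. Let $S_j=S\cap\{|k|\le r_j\}$, where $r_j$ is the least integer $\ge j$ such that

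$$\{v\in V:|v|\le j^3\}\subset\operatorname{conv}S_j.\tag{3.2}$$

Put $s_j=\sum_{k\in S_j}\ell_k$, and let $N_j$ be the least power of two with $N_j\ge s_j^5$. These cutoffs are needed to handle very lacunary spectra.

Write $f\prec\omega$ if the spectrum of $f$ lies in $S$ and, for some $C$,

$$|\hat f_k|\le C(|k|\ell_k)^C|\hat\omega_k|\quad\text{for all }k\in S.$$

Such functions form a vector space that is closed under differentiation. Finally, set

$$X_\nu=\nu\Delta\omega-J(\psi,\omega)+g,\qquad Y_\nu=\nu\Delta X_\nu-J(\Delta^{-1}X_\nu,\omega)-J(\psi,X_\nu).$$

Along a solution with viscosity $\nu$, these are $\partial_t\omega$ and $\partial_t^2\omega$.

We call $\nu>0$ *admissible* for $\omega$ if

- **(A1)** $|\hat\nu_{2^j}(\omega)-\nu|\le j^2\gamma_{2^j}(\omega)$ for all large $j$;
- **(A2)** $|\hat\nu_{N_j}(\omega)-\nu|\le j^2\gamma_{N_j}(\omega)$ for all large $j$;
- **(A3)** $X_\nu\prec\omega$ and $Y_\nu\prec\omega$.

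**Lemma 3.4.** *Along a nonzero solution of (3.1), the true viscosity is admissible for $\omega(t)$ at almost every $t>0$.*

*Proof.* Fix a compact interval $I\subset(0,\infty)$. Outside a countable set of times, the spectrum of $\omega(t)$ is the fixed set $\{k:\hat\omega_k\not\equiv0\}$. At these times the sets $S_j$ do not depend on $t$.

Condition (A3) follows from Theorem 2.3(iii), since the position of $k$ in the enumeration is $O(|k|^2)$. Condition (A1) follows from (2.4) and the Borel–Cantelli lemma.

For (A2), put $s_j^*=\sum_{k\in S_j}\min_I\ell_k(\omega(t))$. Theorem 2.3(ii) gives $\int_Is_j\,dt\le Cs_j^*$. Hence, for almost every $t$ and all large $j$,

$$s_j^*\le s_j(t)\le j^2s_j^*.$$

Then $N_j(t)$ belongs to a set of $O(\log j)$ numbers that does not depend on $t$. Apply (2.4) to each of them with $A=j^2$. Since $\sum j^{-2}\log j<\infty$, the Borel–Cantelli lemma gives (A2). ∎

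### 3.3. A stability lemma for an overdetermined Euler system

For a complex trigonometric polynomial $f$, let $\|f\|$ be its supremum norm on the real torus, and let $\deg f$ be the largest length of its frequencies. In a fixed number of variables, Gelfond's inequality states that

$$\|f_1f_2\|\ge e^{-C(\deg f_1+\deg f_2)}\|f_1\|\,\|f_2\|.\tag{3.3}$$

Indeed, the Mahler measure $\mathcal M$ is multiplicative and satisfies $\mathcal M(f)\le\|f\|\le e^{C\deg f}\mathcal M(f)$; see [12].

**Lemma 3.5.** *Let $f_1,f_2$ be trigonometric polynomials in one variable of degree at most $D\ge1$. For $c\in\mathbb C$ put $W=f_1'f_2-f_1f_2'-cf_2^2$. Then*

$$|c|\,\|f_2\|^2+\sup_{x,x'\in\mathbb R}|f_1(x)f_2(x')-f_1(x')f_2(x)|\le e^{CD}\|W\|,$$

*where $C$ is an absolute constant.*

*Proof.* By scaling both polynomials, we may assume that $\|f_2\|=1$. Write $f_2(z)=a\zeta^{-d}\prod_i(\zeta-\zeta_i)$ with $\zeta=e^{\mathrm iz}$, $0\le d\le D$, and at most $2D$ factors. We have

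$$\int_1^2\log\big|r-|\zeta_i|\big|\,dr\ge\log(1+|\zeta_i|)-C,\qquad |a|\prod_i(1+|\zeta_i|)\ge1.$$

Hence $|f_2|\ge e^{-CD}$ on some line $\operatorname{Im}z=y$ with $|y|\le1$. The suprema of a trigonometric polynomial of degree at most $2D$ on this line and on $\mathbb R$ differ by a factor of at most $e^{2D}$. On the line, therefore,

$$|(f_1/f_2)'-c|\le e^{CD}\|W\|.$$

Integration over a period gives $|c|\le e^{CD}\|W\|$. It follows that $f_1/f_2$ stays within $e^{CD}\|W\|$ of a constant $b$ on the line. Thus $\|f_1-bf_2\|\le e^{CD}\|W\|$, which gives the remaining bound. ∎

**Lemma 3.6.** *Let $m_n\to\infty$ and $\delta>0$. Let $P_n$ be complex trigonometric polynomials on $\mathbb T^2$ with $\deg P_n=o(m_n)$, $\|P_n\|\le e^{o(m_n)}$ and*

$$\|J(P_n,\Delta P_n)\|+\|J(P_n,\Delta^2P_n)\|\le e^{-\delta m_n}.$$

*Suppose that the coefficients of $P_n$ at $k_n$ and $l_n$ have modulus at least $e^{-o(m_n)}$. Then, for all large $n$, either $k_n\times l_n=0$ or $|k_n|=|l_n|$.*

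*Proof.* Otherwise, after passing to a subsequence, both alternatives fail for every $n$. We turn the approximate equations into exact equations in a differential field.

*Step 1: the field.* Let $\mathcal R$ be the ring of sequences $f=(f_n)$ of trigonometric polynomials with $\deg f_n=o(m_n)$ and $\|f_n\|\le e^{o(m_n)}$. Fix a nonprincipal ultrafilter. Call a sequence *negligible* if the limit of $m_n^{-1}\log\|f_n\|$ along it is negative, possibly $-\infty$.

By (3.3), the negligible sequences form a prime ideal. By Bernstein's inequality, both the ring and the ideal are closed under differentiation. The fraction field $\mathcal K$ of the quotient therefore contains $\mathbb C$ and carries commuting derivations $\partial_1,\partial_2$.

Let $f_1,f_2\in\mathcal R$, with $f_2$ not negligible. We claim:

(a) $\partial_1(f_1/f_2)\ne1$ in $\mathcal K$.

(b) If $\nabla(f_1/f_2)=0$ in $\mathcal K$, then $\max_{k,l}|\hat f_1(k)\hat f_2(l)-\hat f_1(l)\hat f_2(k)|$ is negligible.

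If (a) failed, Lemma 3.5 with $c=1$, applied on each horizontal line, would make $f_2$ negligible.

For (b), put $Q(x,x')=f_1(x)f_2(x')-f_1(x')f_2(x)$. By Lemma 3.5 with $c=0$, this is negligible uniformly over pairs of points on a common horizontal or vertical line. With $x''=(x_1',x_2)$, we have

$$f_2(x'')Q(x,x')=f_2(x')Q(x,x'')+f_2(x)Q(x'',x').$$

The right side is negligible, so (3.3) in four variables shows that $Q$ is negligible. Its Fourier coefficients are the quantities in (b).

*Step 2: a dichotomy.* We now compute in $\mathcal K$ and suppress $n$. Put

$$Z=\Delta P,\qquad E=\nabla P\cdot\nabla P=(\partial_1P+\mathrm i\partial_2P)(\partial_1P-\mathrm i\partial_2P).$$

Both factors have a non-negligible coefficient at $k\ne0$, so $E\ne0$.

Whenever $J(P,f)=0$, there is a unique $f^\flat\in\mathcal K$ with $\nabla f=f^\flat\nabla P$. Taking the curl gives $J(P,f^\flat)=0$. By hypothesis $J(P,Z)=0$, so we may put $a=Z^\flat$. Then $\Delta Z=aZ+a^\flat E$, and the second hypothesis becomes

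$$0=J(P,\Delta Z)=a^\flat J(P,E).$$

If $a^\flat=0$, then $\nabla a=0$. Apply (b) to

$$a=\frac{(\partial_1+\mathrm i\partial_2)Z}{(\partial_1+\mathrm i\partial_2)P}.$$

It shows that $|k||l|\,\big||k|^2-|l|^2\big|\,|\hat P(k)\hat P(l)|$ is negligible. This is impossible, since the first three factors are at least one. Hence $J(P,E)=0$.

*Step 3: straight or circular level curves.* We follow the classical computation for isoparametric functions in the plane. The Hessian of $P$ is symmetric and maps $\nabla P$ to $\frac12E^\flat\nabla P$. Since $E\ne0$, it follows that

$$\nabla\partial_iP=\beta\,\mathbf e_i+\alpha\,\partial_iP\,\nabla P,\qquad i=1,2,\tag{3.4}$$

where $\beta+\alpha E=\frac12E^\flat$ and $2\beta+\alpha E=Z$. These relations give $J(P,\alpha)=0$.

If $\beta=0$, then (3.4) gives $\nabla(\partial_1P/\partial_2P)=0$. Here $\partial_2P\ne0$ because $k\times l\ne0$. By (b), $(k\times l)\hat P(k)\hat P(l)$ is negligible, a contradiction.

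If $\beta\ne0$, the curl of (3.4) gives $(\nabla\beta-\alpha\beta\nabla P)\times\mathbf e_i=0$ for $i=1,2$. Thus $\nabla\beta=\alpha\beta\nabla P$. Then (3.4) yields $\partial_1(\partial_1P/\beta)=1$, contradicting (a). ∎

### 3.4. Uniqueness of the admissible viscosity

**Proposition 3.7.** *Suppose that two distinct viscosities are admissible for a smooth $\omega\in L_0^2\setminus\{0\}$. Then $S$ lies on a line through the origin or on a circle centered at the origin. In particular, $J(\psi,\omega)=0$.*

*Proof.* Let $\nu\ne\nu'$ be admissible, and assume that $S$ spans $\mathbb R^2$.

*Step 1: consequences of the tests.* By (A1) and (A2), both $\gamma_{2^j}$ and $\gamma_{N_j}$ are at least $|\nu-\nu'|/(2j^2)$ for large $j$. Hence, for some $c>0$,

$$\ell_k\ge c|k|^{3/2}\quad\text{for all }k,\tag{3.5}$$

$$\ell_k\ge c|k|^2/j^2\quad\text{if }|k|^2\le N_j\text{ and }j\text{ is large}.\tag{3.6}$$

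In particular, $\psi$ is entire. Since $X_\nu-X_{\nu'}=(\nu-\nu')\Delta\omega$ and $J(\omega,\omega)=0$, we have

$$Y_\nu-Y_{\nu'}=\nu\Delta X_\nu-\nu'\Delta X_{\nu'}-(\nu-\nu')J(\psi,\Delta\omega).$$

Put $J_i=J(\psi,\Delta^i\psi)$. Condition (A3) gives

$$J_1-g\prec\omega,\qquad J_2\prec\omega.\tag{3.7}$$

*Step 2: extreme rows of the spectrum.* For a unit vector $\xi$, let $h(\xi)=\sup_{k\in S}k\cdot\xi\in(0,\infty]$. In oriented orthonormal coordinates $(x,y)$ with $x$ along $\xi$,

$$J\big(e^{\mathrm irx}a(y),e^{\mathrm isx}b(y)\big)=\mathrm i\,e^{\mathrm i(r+s)x}(rab'-sa'b).\tag{3.8}$$

Suppose that $h(\xi)<\infty$. Let $\psi_\xi$ be the part of $\psi$, possibly zero, with frequencies on the line $k\cdot\xi=h(\xi)$. The part of $J_i$ on the line $k\cdot\xi=2h(\xi)$ is $J(\psi_\xi,\Delta^i\psi_\xi)$, and $J_i$ has no frequencies beyond that line.

For $i=2$ this part vanishes, because the spectrum of $J_2$ lies in $S$. By (3.8), a Wronskian of analytic functions vanishes, so $\Delta^2\psi_\xi$ is a constant multiple of $\psi_\xi$. Thus $\psi_\xi$ has at most two frequencies, and they have equal length. Consequently $J(\psi_\xi,\Delta\psi_\xi)=0$ as well. Whether or not $h(\xi)$ is finite, we obtain

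$$q\cdot\xi<2h(\xi)\quad\text{for every frequency }q\text{ of }J_1.\tag{3.9}$$

*Step 3: finite spectrum.* This step adapts the convex hull argument of Elgindi, Hu and Šverák [8, Theorem 5.1]. Suppose that $S$ is finite. By Step 2, the points of $S$ on the boundary of $\operatorname{conv}S$ are its vertices, and they lie on one circle $|k|=R$.

Put $\chi=(\Delta^2-R^4)\psi$, so that $J_2=J(\psi,\chi)$. Suppose that $\chi\ne0$. Its spectrum is symmetric and lies in the interior of $\operatorname{conv}S$. Choose an edge, with outer normal $\xi$, such that the maximum $s$ of $k\cdot\xi$ over this spectrum is positive. Then $0<s<r:=h(\xi)$.

The part of $J_2$ on the line $k\cdot\xi=r+s$ vanishes. By (3.8), $rab'=sa'b$, where $b\not\equiv0$ is entire and $a$ is a sum of exactly two distinct exponentials. The function $a$ has a simple complex zero. There $b'/b$ has the non-integer residue $s/r$, which is impossible. Hence $\chi=0$, and $S$ lies on the circle.

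It remains to show that $S$ cannot be infinite. Assume from now on that it is.

*Step 4: growth in complex space.* Define

$$m(\eta)=\max_{k\in S}(k\cdot\eta-\ell_k),\qquad\eta\in\mathbb R^2.$$

We call $k$ *active* at $\eta$ if it attains this maximum, and *relevant* if $k\cdot\eta\ge\ell_k/2$. By (3.5), only finitely many frequencies are active on any bounded set. Since $S$ is symmetric and spans the plane, $m(\eta)\ge c|\eta|$ for large $|\eta|$. For such $\eta$, active frequencies are relevant.

Fix $b\ge0$. By (3.5), relevant frequencies satisfy $|k|\le C|\eta|^2$ and $\ell_k\le C|\eta|^3$. The other frequencies contribute $O(1)$ to the following sum. Thus, for large $|\eta|$,

$$\sum_{k\in S}\ell_k^b\,e^{k\cdot\eta-\ell_k}\le|\eta|^{C}e^{m(\eta)}.\tag{3.10}$$

We claim the sharper bound

$$\max\{|k|:k\text{ is relevant at }\eta\}=o(m(\eta))\quad\text{as }|\eta|\to\infty.\tag{3.11}$$

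Let $\eta'$ be the orthogonal projection of $\eta$ onto $V$. For $k\in S$ we have $k\cdot\eta\le|k||\eta'|+C|\eta|$. A relevant $k$ therefore satisfies

$$\ell_k\le C|\eta|\qquad\text{or}\qquad\ell_k\le4|k||\eta'|.$$

In the first case, (3.5) gives $|k|\le C|\eta|^{2/3}=o(m(\eta))$. In the second it gives $|k|\le C|\eta'|^2$, so we need only consider $|\eta'|\to\infty$.

The sequence $s_j$ is nondecreasing and unbounded. Choose $j$ with $s_j\le|\eta'|<s_{j+1}$; then $j\to\infty$. We have $|k|^2\le Cs_{j+1}^4\le N_{j+1}$, so (3.6) gives $|k|\le Cj^2|\eta'|$.

On the other hand, (3.2) provides $l\in S_j$ with $l\cdot\eta\ge j^3|\eta'|$. Since $\ell_l\le s_j\le|\eta'|$, we get $m(\eta)\ge(j^3-1)|\eta'|$. This proves (3.11).

*Step 5: for large $|\eta|$, any two active frequencies are parallel or have equal length.* Otherwise there is a sequence of counterexamples with $|\eta_n|\to\infty$ and $\eta_n/|\eta_n|\to\xi$. Put $m_n=m(\eta_n)$ and

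$$P_n(x)=e^{-m_n}\sum_{k\text{ relevant at }\eta_n}\hat\psi_k\,e^{k\cdot\eta_n}e^{\mathrm ik\cdot x}.$$

By (3.11), $\deg P_n=o(m_n)$. The coefficients of $P_n$ are bounded, so $\|P_n\|_{C^5}\le m_n^C$. At an active frequency, the coefficient has modulus at least $|k|^{-2}\ge m_n^{-2}$. Moreover,

$$\|P_n-e^{-m_n}\psi(\cdot-\mathrm i\eta_n)\|_{C^5}\le Ce^{-m_n}.\tag{3.12}$$

By (3.5), (3.7) and (3.10),

$$\|J_i(\cdot-\mathrm i\eta_n)\|\le|\eta_n|^Ce^{m_n}+C\sum_qe^{q\cdot\eta_n},\qquad i=1,2,$$

where $q$ runs over the finitely many frequencies common to $g$ and $J_1$. By (3.9), there are $l\in S$ and $\delta\in(0,\frac12)$ with $q\cdot\xi<(2-2\delta)\,l\cdot\xi$ for all these $q$. Since $m_n\ge l\cdot\eta_n-\ell_l$, the right side above is $O(e^{(2-2\delta)m_n})$.

Divide by $e^{2m_n}$ and use (3.12). For large $n$, we obtain

$$\|J(P_n,\Delta P_n)\|+\|J(P_n,\Delta^2P_n)\|\le e^{-\delta m_n}.$$

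Lemma 3.6 now gives a contradiction.

*Step 6: conclusion.* For large $M$, the set $\{m\le M\}$ is a compact convex polygon, and Step 5 applies on its boundary. Let $\Sigma_M$ be the set of frequencies that are active somewhere on this boundary.

Each side has a frequency that is normal to it and active along all of it. At each corner, two non-parallel frequencies are therefore active. They have equal length. Any other frequency active at that corner is non-parallel to one of them, so it has the same length.

Every element of $\Sigma_M$ defines a supporting line, and so is active at some corner. Going around the polygon, we find that all elements of $\Sigma_M$ have a common length $K(M)$.

Only finitely many frequencies are active on $\{m\le M+1\}$. For each of them, the set of levels at which it is active is closed. Hence $\Sigma_{M'}\subset\Sigma_M$ for $M'$ near $M$. Thus $K(M)$ is locally constant, and so equals a constant $K$ for all large $M$.

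It follows that $m(\eta)\le K|\eta|$ for large $|\eta|$. But $S$ contains a frequency $k$ with $|k|>K$, and $m(\eta)\ge k\cdot\eta-\ell_k$. This contradiction completes the proof. ∎

### 3.5. Proofs of the main theorem and its corollaries

*Proof of Theorem 3.1.* Consider the pairs $(\omega,\nu)$ such that $\omega$ is smooth, $J(\psi,\omega)\ne0$, and $\nu$ is admissible for $\omega$. These conditions define a Borel subset of $L_0^2\times(0,\infty)$. By Proposition 3.7, it projects injectively to $L_0^2$. By the Lusin–Souslin theorem, it is the graph of a Borel function $\mathcal E$ on a Borel set.

If $g\ne0$ and the nonlinear term vanishes on the ray $\{-\nu^{-1}\Delta^{-1}g:\nu>0\}$, set $\mathcal E(-\nu^{-1}\Delta^{-1}g)=\nu$. Set $\mathcal E=0$ at all remaining states.

Along a solution, the Fourier coefficients of $J(\psi,\omega)$ are analytic in time. If they do not all vanish identically, then $J(\psi,\omega)\ne0$ at almost every time. Lemma 3.4 then gives $\mathcal E(\omega(t))=\nu$ almost everywhere.

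A solution in $\mathcal A_\nu$ with vanishing nonlinear term is a bounded solution on $\mathbb R$ of $\partial_t\omega=\nu\Delta\omega+g$. It therefore equals $-\nu^{-1}\Delta^{-1}g$, where $\mathcal E=\nu$ by definition. ∎

*Proof of Corollary 3.2.* Since $\mathcal A_\nu$ attracts bounded sets, an invariant probability measure $\mu$ is carried by $\mathcal A_\nu$. Invariance, Fubini's theorem and Theorem 3.1 give

$$\mu(\mathcal E^{-1}(\nu))=\int\big|\{t\in(0,1):\mathcal E(\omega(t;\omega_0))=\nu\}\big|\,d\mu(\omega_0)=1.\qquad∎$$

*Proof of Corollary 3.3.* Let $\mathcal B=\{(\omega,\nu):\nu\in[\nu_0,\nu_1],\ \omega\in\mathcal A_\nu\}$. These attractors are uniformly bounded in every Sobolev space. The difference $z=\omega-\omega'$ of two solutions in them satisfies

$$\partial_tz-\nu\Delta z=-J(\psi,z)-J(\Delta^{-1}z,\omega')+(\nu-\nu')\Delta\omega'.$$

The usual energy estimates give $\|z(1)\|_{H^1}\le C(\|z(0)\|_{L^2}+|\nu-\nu'|)$.

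Thus the time-one map takes the bounded set $\mathcal B$ onto itself, and it is Lipschitz from $L^2\times\mathbb R$ into the compactly embedded space $H^1\times\mathbb R$. A set with these properties has finite box-counting dimension $d$ [13, Lemma 1.3].

The closure $\mathcal C$ of the union of the attractors is therefore compact, with dimension at most $d$. For $n>2d$, a prevalent set of bounded linear maps into $\mathbb R^n$ is injective on $\mathcal C$ [11]. For such a map, take $\mathcal E_{\mathcal O}=\mathcal E\circ(\mathcal O|_{\mathcal C})^{-1}$ on $\mathcal O\mathcal C$, and zero elsewhere. ∎

## 4. Application to other systems

### 4.1. Equations of Kuramoto–Sivashinsky type

Let $q\ge2$ be even. On the circle, consider

$$\partial_tu=\sum_{i=2}^q\lambda_i\partial_x^iu-u\,\partial_xu,\qquad(-1)^{q/2}\lambda_q<0,\tag{4.1}$$

with real coefficients and real, mean-free data in $H^1$. This family includes the viscous Burgers equation, the Kuramoto–Sivashinsky equation, and dispersive variants of the latter.

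**Theorem 4.1.** *There is a Borel map $\mathcal E$, depending only on $q$, such that every nonzero solution of (4.1) satisfies $\mathcal E(u(t))=(\lambda_2,\dots,\lambda_q)$ for almost every $t>0$.*

*Proof.* The eigenvalues $(\mathrm ik)^2,\dots,(\mathrm ik)^q$, $k\ne0$, satisfy the standing assumptions. By Theorem 2.4, it suffices to show that almost every snapshot has a heavy tail. We use the classical device of comparing the growth of $u^2$ with that of $u$.

Fix a time at which $u\ne0$ and Theorem 2.3(iii) holds. If the tail is not heavy, then $\ell_k\ge c|k|^{3/2}$. Define $m(\eta)$ as in Section 3.4, now for $\eta>0$. Then $m(\eta)\ge\eta-C$, and (3.10) holds with the same proof.

By (4.1) and Theorem 2.3(iii), the mean-free part $f$ of $u^2$ satisfies $f\prec u$. For large $\eta$, therefore,

$$e^{2m(\eta)}\le\|u(\cdot-\mathrm i\eta)\|^2=\|u^2(\cdot-\mathrm i\eta)\|\le\eta^Ce^{m(\eta)}.$$

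This contradicts $m(\eta)\ge\eta-C$. ∎

**Remark 3.** Order two is the exact threshold among differential operators. An added term $\lambda_1\partial_xu$ replaces a solution $u$ by $u(x+\lambda_1t,t)$. Suppose that a Borel map recovered $\lambda_1$ from all translates of these solutions. By Fubini's theorem, it would equal $\lambda_1$ at $u(\cdot+a,t)$ for almost every $(a,t)$, for each value of $\lambda_1$. This is impossible.

**Remark 4.** The exceptional times in Theorem 4.1 cannot be removed. With $\phi=1+e^{-\nu t}\cos x$, the function $u=-2\nu\,\partial_x\log\phi$ solves Burgers' equation for $t>0$. At any $t_0>0$,

$$u(t_0)=-2(\nu/2)\,\partial_x\log\big(\phi(t_0)^2\big).$$

The positive trigonometric polynomial $\phi(t_0)^2$ stays positive for a short time under the backward heat flow. Hence the same snapshot occurs, at a positive time, on a solution with viscosity $\nu/2$.

### 4.2. Three-dimensional flows and convection

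For the following two systems we obtain recovery only under the tail condition (2.5). This is a condition on the observed snapshot alone.

Consider a Leray–Hopf solution of the 3D periodic NSE that satisfies the strong energy inequality, with a known steady force in $L^2$. It is strong, and analytic in time, on an open set of times of full measure [7]. Theorem 2.4 applies on each component of this set, with the same map $\mathcal E$. Thus almost every snapshot with a heavy tail determines the viscosity, without any assumption of global regularity. Every snapshot that does not extend to an entire function has a heavy tail.

Next, write 2D Rayleigh–Bénard convection between no-slip, isothermal plates, periodic in the horizontal direction, in free-fall units:

$$\partial_t\mathbf u+\mathbf u\cdot\nabla\mathbf u+\nabla p=\nu\Delta\mathbf u+\theta\mathbf e_2,\qquad\nabla\cdot\mathbf u=0,\qquad\partial_t\theta+\mathbf u\cdot\nabla\theta=\kappa\Delta\theta+u_2.$$

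Apply Theorem 2.4 to the pair $(\mathbf u,\theta)$ twice, once with the Stokes eigenfunctions and once with the Dirichlet eigenfunctions. At almost every time at which both fields have heavy tails in these bases, the snapshot determines $\nu$ and $\kappa$. It therefore determines $\Pr=\nu/\kappa$ and $\mathrm{Ra}=1/(\nu\kappa)$.

## 5. Conclusions

For the 2D periodic NSE with a known, steady, band-limited force, almost every snapshot of a nonlinear solution determines the viscosity. The same is true of all linear coefficients in (4.1). In these settings the time series used in [15] is not needed for identifiability, although no smooth finite-dimensional truncation has this property.

These are results about exact data. The estimator reads very small Fourier coefficients, and we claim no stability under noise. The measurements in Corollary 3.3 are generic rather than the lowest modes, and their inversion is not constructive. We have not removed the tail condition for three-dimensional flows or for convection.
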